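# Realizing Graphs by Semidefinite Programming Without Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

So and Ye realize 3-realizable graphs by solving a semidefinite program (SDP) that stretches a strut, and then rounding its solution into $\mathbb R^3$. We ask when the rounding can be dispensed with. Call a connected graph *$d$-stretchable* if one linear objective, chosen before the edge lengths are known, forces every optimal solution to have dimension at most $d$ whenever the SDP is strictly feasible. We prove that a 2-connected graph is 3-stretchable if and only if it is a partial 3-tree or a subdivision of the Wagner graph $V_8$. In particular, the pentagonal prism is the only 3-connected 3-realizable graph that is not 3-stretchable. For $V_8$ it suffices to hang the linkage from one vertex, which also gives a short proof that $V_8$ is 3-realizable. For every $d\ge3$ we obtain a graph that is $d$-realizable but not $d$-stretchable.

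## 1 Introduction

A graph is *$d$-realizable* if any edge lengths that can be realized in some Euclidean space can be realized in $\mathbb R^d$. Belk and Connelly [3, 4] characterized the 3-realizable graphs. Apart from the partial 3-trees, their building blocks are $V_8$ and the prism $C_5\times C_2$. So and Ye [11] made this characterization algorithmic. They attach a strut to each exceptional graph, maximize its length by an SDP, and read an equilibrium stress off the dual solution. The optimal configuration need not be three-dimensional, so the stress is then used to fold it into $\mathbb R^3$, following the case analysis of [3]. Laurent and Varvitsiotis [7] use the same two stages for positive semidefinite matrix completion.

The SDP of [11] allows many struts and cables, and the forces in them are fixed in advance. This suggests a question. *Can the struts and cables be chosen once, from the graph alone, so that the optimal configuration is already three-dimensional?*

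Some sufficient conditions are known. Barvinok [2] bounds the dimension in terms of the number of edges by choosing an objective for which the dual matrices have small nullity. Shamsi, Taheri, Zhu and Ye [10] give an objective that produces planar solutions for generic triangulations. Madani, Sojoudi, Fazelnia and Lavaei [8] design objectives whose optimal solutions have rank bounded in terms of treewidth. None of these reaches dimension three for $V_8$ or the prism, both of which have treewidth four. We know of no earlier result showing that every fixed objective fails on a 3-realizable graph.

### 1.1 Our Contribution

We allow struts and cables of arbitrary real strengths. The resulting notion of stretchability is defined formally in Section 3. A graph counts as a subdivision of itself.

**Theorem 1.1.** *A 2-connected graph is 3-stretchable if and only if it is a partial 3-tree or a subdivision of $V_8$. Moreover, no connected graph with a $C_5\times C_2$ minor is 3-stretchable.*

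The two exceptional graphs play the same role in the characterizations of treewidth three [1], of 3-realizability [4] and of Gram dimension four [7]. Theorem 1.1 separates them. It also shows that stretchability, unlike realizability, is not preserved by clique sums: it is lost when a triangle is glued onto an edge of $V_8$.

**Corollary 1.2.**

(a) *A 3-connected graph is 3-stretchable iff it is 3-realizable and is not $C_5\times C_2$.*

(b) *A connected planar graph is 3-stretchable iff it is a partial 3-tree.*

(c) *Every connected $d$-realizable graph is $d$-stretchable if $d\in\{1,2\}$. This fails for every $d\ge3$.*

### 1.2 Outline of the Paper

Section 2 collects notation and known facts. Section 3 formulates the SDP and develops certificates for the failure of an objective. Section 4 constructs the objectives that work. Section 5 proves the impossibility results, and Section 6 lists some remaining questions.

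## 2 Preliminaries

Graphs are simple and connected. A *Laplacian* on $V$ is a symmetric matrix with zero row sums. Put $F_{ij}=(e_i-e_j)(e_i-e_j)^T$, and let $\mathcal L(G)$ be the span of the $F_{ij}$ with $ij\in E(G)$. The *dimension* of a configuration $p=(p_v)_{v\in V}$ is that of its affine hull. Edge lengths are *feasible* if they have a realization, and *strictly feasible* if they have an affinely independent one.

The graph $V_8$ has vertex set $\mathbb Z_8$, with $i$ adjacent to $i\pm1$ and $i+4$. The prism $\Pi=C_5\times C_2$ has vertex set $\mathbb Z_{10}$, with $i$ adjacent to $i\pm2$ and $i+5$. Both are cubic and triangle-free, and all maps $i\mapsto\pm i+k$ are automorphisms.

**Fact 2.1.**

(a) [3, 4] *The $d$-realizable graphs are closed under minors. For $d=1,2$ they are the partial $d$-trees. For $d=3$ they are the graphs with no $K_5$ or $K_{2,2,2}$ minor.*

(b) [1] *A graph is a partial 3-tree iff it has none of $K_5$, $K_{2,2,2}$, $V_8$, $\Pi$ as a minor.*

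(c) [11, Proposition 5.1] *A 3-connected 3-realizable graph with a minor $H\in\{V_8,\Pi\}$ equals $H$.*

(d) [7, Lemmas 5 and 6, Theorem 3] *The $k$-fold cone over $\Pi$ is $(k+3)$-realizable.*

## 3 A Semidefinite Programming Formulation

### 3.1 Loads and Stress Matrices

A *load* is a Laplacian $C=(c_{ij})$. Its energy at $p$ is $-\sum_{i<j}c_{ij}\|p_i-p_j\|^2$, so positive entries are struts and negative entries are cables. Minimizing the energy subject to edge lengths $\ell$ is the SDP
$$\min\ C\bullet X\quad\text{s.t.}\quad F_{ij}\bullet X=\ell_{ij}^2\ \ (ij\in E),\quad X\mathbf 1=0,\quad X\succeq0. \tag{3.1}$$
Here $X$ is the centered Gram matrix of $p$, and its rank is the dimension of $p$. This is the program of [11] with one pinned vertex and arbitrary weights. Its feasible set is compact. A *stress matrix* for $(G,C)$ is a dual slack matrix, that is, a positive semidefinite $\Omega\in C+\mathcal L(G)$.

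**Definition 3.1.** *A load is $d$-good for $G$ if, for all strictly feasible lengths, every optimal solution of (3.1) has rank at most $d$. The graph is $d$-stretchable if it has a $d$-good load.*

We ask this of every optimal solution because interior-point methods converge to one of maximum rank.

**Proposition 3.1.**

(a) *$C$ is $d$-good iff every stress matrix has nullity at most $d+1$.*

(b) *If $C$ is $d$-good, then (3.1) has an optimal solution of rank at most $d$ for all feasible lengths. In particular, $G$ is $d$-realizable.*

(c) *If (3.1) has a unique optimal solution for some feasible lengths, and its rank exceeds $d$, then on a non-empty open set of lengths all optimal solutions have rank exceeding $d$.*

*Proof.* (a) For strictly feasible lengths the dual optimum $\Omega$ is attained, and every optimal $X$ has its range in $\ker\Omega\cap\mathbf 1^\perp$. This proves sufficiency.

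Conversely, let $\Omega$ have maximum nullity, and let $X$ be the projector onto $\ker\Omega\cap\mathbf 1^\perp$. Then $X$ is optimal for its own lengths, so it suffices to show that these are strictly feasible. Otherwise, separation gives a non-zero $S\in\mathcal L(G)$ with $S\succeq0$ and $S\bullet X=0$. Then $\ker\Omega\subseteq\ker S$. The largest $t$ with $\Omega-tS\succeq0$ gives a stress matrix of larger nullity, a contradiction.

(b), (c) Let $X^*$ be optimal for $\ell$, and let $Y$ be a Laplacian that is positive definite on $\mathbf 1^\perp$. The lengths of $X^*+Y$ are strictly feasible, and any optimum $X_Y$ for them satisfies $C\bullet X_Y\le C\bullet(X^*+Y)$. Hence every limit point of $X_Y$ as $Y\to0$ is optimal for $\ell$. Both claims follow, since the matrices of rank at most $d$ form a closed set. ∎

**Proposition 3.2.** *Connected subgraphs of a $d$-stretchable graph are $d$-stretchable.*

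*Proof.* Let $C$ be $d$-good for $G$, let $H$ be the subgraph, and put $W=V(G)\setminus V(H)$. Add to $C$ a large multiple of $\sum F_e$, summed over the edges meeting $W$, so that the block on $W$ becomes positive definite. Call the result $\Omega_0$, and let $C'$ be its Schur complement on $V(H)$. If $C'+L\succeq0$ with $L\in\mathcal L(H)$, then $\Omega_0+L$ is a stress matrix for $(G,C)$ with the same nullity. So $C'$ is $d$-good for $H$. ∎

**Proposition 3.3.** *Let $V=X\sqcup Z\sqcup Y$, with no edge and no non-zero entry of $C$ between $X$ and $Y$. Let $H_1$ be $G[X\cup Z]$ with $Z$ made a clique, and let $H_2=G[Y\cup Z]$. Suppose each $H_i$ is connected and not $d_i$-realizable. Then $(G,C)$ has a stress matrix of nullity at least $d_1+d_2+4-|Z|$.*

*Proof.* Write $C=C_1+C_2$ with $C_i$ a load on $H_i$. By Proposition 3.1, $(H_1,C_1)$ has a stress matrix $\Omega_1$ of nullity at least $d_1+2$. Let $\Delta$ be the part of $\Omega_1-C_1$ carried by the clique on $Z$. Likewise $(H_2,C_2-\Delta)$ has a stress matrix $\Omega_2$ of nullity at least $d_2+2$. Then $\Omega_1+\Omega_2$ is a stress matrix for $(G,C)$. Its kernel contains every pair of kernel vectors that agree on $Z$. ∎

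### 3.2 Obstructions and Certificates

Call $(G,C)$ *obstructed* if, for some feasible lengths, (3.1) has a unique optimal solution and its rank is at least four. By Proposition 3.1(b), $C$ is then not 3-good.

Contracting edges produces a load with entries $c(A,B)=\sum_{i\in A,\,j\in B}c_{ij}$, where $A,B$ are the contracted parts. If the contraction is obstructed, then so is $(G,C)$: give the contracted edges length zero.

We may also *straighten* one cycle $S$. This means assigning distinct real positions $s_j$ to its vertices, which increase along the cycle from a suitable starting vertex and in a suitable direction. Any three distinct positions will do for a triangle. Lengths proportional to $|s_i-s_j|$ make one edge as long as all the others together. They therefore force the coordinate vectors of every realization into
$$R=\{x\in\mathbb R^V: \text{there are } a,b \text{ with } x_j=a+bs_j\text{ for all }j\in S\}.$$
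If no cycle is straightened, put $S=\emptyset$ and $R=\mathbb R^V$.

A *certificate* is a positive semidefinite quadratic form $q$ on $R$ with three properties.

1. The form $q(x)-x^TCx$ is a linear combination of the edge squares $(x_i-x_j)^2$.
2. The kernel of $q$ has dimension five.
3. Let $p$ be a configuration in $\mathbb R^4$ whose coordinate vectors, together with $\mathbf 1$, span this kernel. No non-zero quadratic form on $\mathbb R^4$ vanishes on all edge vectors of $p$.

A certificate shows that $(G,C)$ is obstructed, by Connelly's super stability argument [5]. Indeed, by properties 1 and 2 the minimizers for the lengths of $p$ are affine images of $p$. By property 3 they are congruent to $p$.

To check property 1 for a translation-invariant $q$, write its mixed terms involving vertices outside $S$ as $2q_{uv}x_ux_v$ and $2x_v(q_va+q_v'b)$. Property 1 is then equivalent to
$$q_{uv}=c_{uv}\quad\text{for distinct non-adjacent }u,v\notin S,\tag{3.2}$$
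$$q_v=\sum_{j\in S}c_{vj},\quad q'_v=\sum_{j\in S}c_{vj}s_j\quad\text{if }v\text{ has no neighbor in }S,\tag{3.3}$$
$$q'_v-s_iq_v=\sum_{j\in S}c_{vj}(s_j-s_i)\quad\text{if }i\text{ is the only neighbor of }v\text{ in }S.\tag{3.4}$$
To see this, use edge squares to remove the mixed terms of the difference. Translation invariance leaves only a multiple of $b^2$, and this is a multiple of an edge square of $S$.

Often $\dim R=6$ and $q=\varphi^2$, where
$$\varphi=\sum_{v\notin S}\varphi_vx_v+ma+m'b,\qquad m+\sum_{v\notin S}\varphi_v=0 .$$
The terms $m,m'$ are omitted when $S=\emptyset$. In this case *every non-zero regular solution of the zero-sum equation and (3.2)–(3.4) gives a certificate*, where regular means that the Jacobian has full row rank. The reason is that the derivatives $2\varphi\psi$ are exactly the translation-invariant forms vanishing on $\ker\varphi$. Regularity therefore says that the edge squares span all such forms after restriction to $\ker\varphi$, which is property 3. This is the usual transversality reading of that property; see [6, Proposition 2.3].

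**Proposition 3.4.** *Let $G$ consist of $K_5-PQ$, with triangle $T_1T_2T_3$, and a further vertex $w$ adjacent to $P$ and $T_1$. If $c_{wQ}\ne0$, then $(G,C)$ has a certificate with $S=\emptyset$.*

*Proof.* The non-edges are $wQ,wT_2,wT_3,PQ$. Put $\varphi_w=1$ and solve successively for $\varphi_Q,\varphi_{T_2},\varphi_{T_3},\varphi_P$. The zero sum determines $\varphi_{T_1}$. The system is triangular with non-zero pivots, so the solution is regular. ∎

**Proposition 3.5.** *Let $v$ have exactly two neighbors $u,y$, which are adjacent. Let $r\notin\{v,y\}$ be adjacent to $u$ but not to $y$. Suppose $c_{vr}\neq0$ and $c_{vj}=0$ for $j\notin\{v,u,y,r\}$. If $G-v+ry$ has a certificate with $S=\emptyset$ for the same entries on its non-edges, then so does $G$.*

*Proof.* Add $\psi^2$ to the certificate, where $\psi$ has zero sum and is supported on $v,u,y,r$. Take $\psi_v=1$ and $\psi_r=c_{vr}$, and choose $\psi_y$ to correct the entry $ry$. Properties 1 and 2 follow. A form vanishing on the three sides of the triangle $vuy$ vanishes on all directions in its affine hull. That hull contains $p_r$, so the form vanishes on $p_r-p_y$. Property 3 follows. ∎

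## 4 Graphs That Need No Rounding

### 4.1 Partial $d$-Trees

The following construction extends the one in [10], and is close to those in [8].

**Proposition 4.1.** *Every connected partial $d$-tree is $d$-stretchable, using only unit struts.*

*Proof.* We may assume that $G$ is a $d$-tree with vertex order $v_1,\dots,v_n$, where $n>d$. For $i>d+1$, the earlier neighbors of $v_i$ form a $d$-clique $K_i$. This extends to a clique $K_i\cup\{u_i\}$ of earlier vertices. Put a unit strut on each pair $v_iu_i$.

In a stress matrix, row $v_n$ is non-zero, so its diagonal entry is positive. Taking the Schur complement at $v_n$ preserves nullity and changes only entries within $K_n\cup\{u_n\}$. The result is a stress matrix for the same construction on $G-v_n$. Repeating, we reach a matrix of order $d+1$. ∎

### 4.2 Hanging a Linkage

Fix a vertex $r$, let $n=|V|$, and put $\psi=\mathbf 1-ne_r$. The *hanging load* $C=-\psi\psi^T$ pulls the centroid as far as possible from $p_r$. The *graph of a matrix* has an edge for each non-zero off-diagonal entry.

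**Theorem 4.1.** *Suppose that every positive semidefinite matrix whose graph is a connected spanning subgraph of $G$ has nullity at most $d$. Then the hanging load is $d$-good.*

*Proof.* Let $\Omega=L-\psi\psi^T$ be a stress matrix, with $L\in\mathcal L(G)$. Then $L\succeq0$ and $\ker L=\ker\Omega\cap\psi^\perp$. If the graph of $L$ had a component not containing $r$, its indicator vector would lie in $\ker L$ without being orthogonal to $\psi$. So the graph of $L$ is connected. Hence $L$ has nullity at most $d$, and $\Omega$ has nullity at most $d+1$. ∎

**Theorem 4.2.** *The hanging load is 3-good for every subdivision of $V_8$.*

*Proof.* Let $L\succeq0$ have as its graph a connected spanning subgraph $H$. We show that its nullity is at most three. For $H=V_8$ this is known [9], but we include a proof.

Taking the Schur complement at a vertex of degree at most two, whose neighbors are non-adjacent, deletes or suppresses that vertex. It preserves nullity and connectedness. Thus we may assume that $H$ is a connected spanning subgraph of $V_8$.

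Suppose $H$ misses an edge of $V_8$. Eliminate both ends of that edge. This leaves a connected graph on six vertices with maximum degree at most three. If its matrix had rank at most two, it would be the Gram matrix of six non-zero vectors in the plane, each orthogonal to at least two others. Each vector would then belong to a set of at least four vectors lying on two perpendicular lines. So all six would lie on one such pair of lines, contradicting connectedness. The nullity is therefore at most three.

Now let $H=V_8$, and suppose the nullity is at least four. Some non-zero kernel vector $x$ vanishes at $1,4,7$, and then also at $0$. Rows $1,4,7$ show that $x$ is non-zero on the whole remaining path $3,2,6,5$.

For an edge $ij$ of this path, let $x'$ be the restriction of $x$ to one side of it. Then $0\le x'^TLx'=-L_{ij}x_ix_j$, so $L_{ij}x_ix_j<0$. Rows $4$ and $7$ give $L_{43}L_{45}x_3x_5<0$ and $L_{73}L_{76}x_3x_6<0$. Hence the product of the entries of $L$ is positive around the cycle $(2,3,4,5,6)$ and negative around $(2,3,7,6)$.

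By symmetry the product is also positive around $(3,4,5,6,7)$. But the symmetric difference of the two 5-cycles is the 4-cycle, a contradiction. ∎

With Proposition 3.1(b), this gives a short proof of Belk's theorem that $V_8$ is 3-realizable.

## 5 Graphs That Need Rounding

### 5.1 The Prism

The non-edges of $\Pi$ have differences $1$, $3$ and $4$. For a load $C$, call $\{i,i+1\}$ a *tie* if $c_{i,i+1}\neq0$. A vertex is *tied* if it lies in a tie, and *free* otherwise. Put $\gamma_i=c_{i,i-1}+c_{i,i+1}$.

**Proposition 5.1.** *If $(\Pi,C)$ is not obstructed, then the following statements and all their images under $i\mapsto\pm i+k$ hold.*

(a) *$c_{56}c_{67}=0$. Thus the ties form a matching.*

(b) *If $c_{25}\ne0$, then $c_{25}=-\gamma_2=-\gamma_5$ and $c(\{0,8\},\{7,9\})\ge0$. If $c_{28}\neq0$, then $c_{28}=-\gamma_2=-\gamma_8$ and $c(\{0,5\},\{4,6\})\ge0$. Thus a free vertex has zero entries to all its non-neighbors.*

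(c) *If $c_{45}c_{26}\ne0$, then $c_{14}c_{25}\neq0$.*

(d) *If $c_{89}c_{29}\ne0$, then $c_{28}\ne0$.*

(e) *If $c_{67}c_{89}\neq0$ and $c_{17}=c_{28}=c_{48}=0$, then $c_{37}=0$.*

*Proof.* We assume in turn that each statement fails, and find a regular solution $\varphi$.

(a) Contract $A=\{0,8\}$, $A'=\{2,4\}$ and $B=\{1,3,9\}$. The non-edges form the path $A,7,6,5,A'$. Put $\varphi_6=1$, solve outwards along the path, and use $\varphi_B$ for the zero sum.

(b) Contract $A=\{0,8\}$, $A'=\{4,6\}$, $B=\{1,3\}$ and $B'=\{7,9\}$. The non-edges are $AB'$ and the path $A',5,2,B$. Write $c=c_{25}$ and put $\varphi_5=t$. The path determines $\varphi_2,\varphi_{A'},\varphi_B$, and there remain the equations
$$\varphi_A+\varphi_{B'}=-\frac{c+\gamma_2}{c}\,t-\frac{c+\gamma_5}{t},\qquad \varphi_A\varphi_{B'}=c(A,B').$$
If a conclusion fails, the discriminant is positive for some $t\neq0$, and the solution is regular. The second statement is proved in the same way with $\{0,5\}$ contracted in place of $A$. The non-edges are then $\{0,5\}A'$ and the path $B',8,2,B$.

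(c) Contract $O=\{0,8\}$, $B=\{1,3\}$ and $Y=\{7,9\}$. Straighten the triangle $O,5,B$ with positions $0,1,s$. Since $c_{34}=0$, the equations are
$$\varphi_4m=M,\quad\varphi_4m'=M',\quad\varphi_2m'=c_{25}+\gamma_2s,\quad\varphi_2\varphi_6=c_{26},\quad\varphi_6\varphi_Y=c(6,Y).$$
Here $M$ is constant and $M'=c_{45}+c_{14}s$. Put $\rho=(c_{25}+\gamma_2s)/M'$ and $\varphi_4=1/t$. If $\rho$ is finite and non-zero, the equations can be solved successively, and the zero sum becomes
$$\Big(M+\frac{c_{26}}\rho\Big)t+\Big(1+\rho+\frac{\rho\,c(6,Y)}{c_{26}}\Big)\frac1t=0.$$
By (b), $\gamma_2\neq0$. If $c_{14}c_{25}=0$, then $\rho$ is a non-constant fractional linear function of $s$. We can therefore make $\rho$ small with $\rho c_{26}<0$. The last equation then has a simple real root.

(d) Suppose $c_{28}=0$, and write $\beta=c_{29}=-\gamma_2$. Contract $B=\{1,3\}$ and $Z=\{4,6\}$. Straighten the cycle $B,5,0,8$ with positions $-1,0,2,s$. This is allowed for large $|s|$ of either sign. The equations are
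$$\varphi_9(m'+m)=D_9,\quad\varphi_2(m'-2m)=D_2,\quad\varphi_7m'=D_7,\quad\varphi_2\varphi_9=\beta,\quad\varphi_Z\varphi_7=c(Z,7).$$
Here $D_9$ is a non-constant affine function of $s$, and $D_7$ is constant because $c_{78}=0$. By (b), $D_2=-3\gamma_2-2c_{25}\in\{3\beta,\beta\}$. So $\rho=2\beta/D_2\in\{2/3,2\}$.

Choose $s$ so that $D_9=-\rho N^2$ with $N$ large. Put $(m,\varphi_9,\varphi_7)=N(x,y,z)$, and eliminate $m',\varphi_2,\varphi_Z$ using the last three equations. As $N\to\infty$, the first two equations and the zero sum become
$$xy=-\rho,\qquad y=-\rho x,\qquad x+y+z=0 .$$
This system has the regular solution $(1,-\rho,\rho-1)$, with no zero coordinate. The implicit function theorem gives a regular solution for large $N$.

(e) Contract $O=\{0,5\}$, $P=\{1,6\}$ and $A=\{2,4\}$. Straighten the triangle $O,8,3$ with positions $0,1,s$. The equations are
$$\varphi_9m=M,\quad\varphi_9m'=M',\quad\varphi_7m'=c_{37}s,\quad\varphi_Am'=c(A,3)s,\quad\varphi_P\varphi_7=c_{67},$$
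with $M$ constant and $M'=c_{89}+c_{39}s$. Put $\rho=c_{37}s/M'$ and $\varphi_9=1/t$. The zero sum becomes $(M+c_{67}/\rho)t+(1+O(s))/t=0$. If $c_{37}\ne0$, this has a simple real root for small $s$ of a suitable sign. ∎

The next two patterns need certificates of rank three.

**Proposition 5.2.** *If the ties form a perfect matching, then $(\Pi,C)$ is obstructed.*

*Proof.* Suppose not, and let the ties be $01,23,45,67,89$. The maps $i\mapsto i+2$ and $i\mapsto1-i$ preserve them. The letters below refer to Proposition 5.1.

*Removing entries.* Suppose an entry of difference 4 is non-zero, say $c_{26}$. By (c), $c_{14}c_{25}\ne0$, and then (d) gives $c_{04}c_{15}\ne0$. Iterating, all entries of difference 3 or 4 are non-zero. By (b), all ties have one value $\gamma$, and all these entries equal $-\gamma$. The inequalities in (b) for $c_{28}$ and $c_{14}$ then read $-\gamma\ge0$ and $\gamma\ge0$, a contradiction.

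So all entries of difference 4 vanish. By (d), $c_{14}=c_{36}=c_{58}=c_{70}=c_{92}=0$.

We may rotate so that $c_{45}+c_{47}+c_{67}\ne0$. Indeed, this sum is non-zero by (b) when $c_{47}\neq0$, and five tie values cannot alternate in sign around a cycle.

*The form.* We straighten the cycle $5,0,8,3$ with $s_5=0$ and $s_8=1$, choosing $s_0,s_3$ below. Let $q=f^2+g^2+h^2$, where
$$\begin{aligned}
f_6&=\lambda,& f_7&=c_{67}/\lambda,& f_9&=\mu/\lambda,\\
g_9&=t,& g_8&=c_{89}/t,& g_6&=(c_{69}-\mu)/t,\\
h_4&=t,& h_5&=c_{45}/t,& h_7&=(c_{47}-f_4f_7)/t.
\end{aligned}$$
The coefficients $f_4,g_1,h_2$ are determined by zero sums, and all others vanish. Conditions (3.2)–(3.4) hold, except for (3.4) at vertices $1$ and $2$. With $U=g_1g_8-c_{18}$ and $W=h_2h_5-c_{25}$, these read
$$U(1-s_3)=c_{01}(s_0-s_3),\qquad Ws_0=c_{23}(s_0-s_3).$$
As $t\to0$,
$$t^2U\to-c_{89}(c_{89}+c_{69}-\mu),\qquad t^2W\to-c_{45}(c_{45}+c_{47}-f_4f_7).$$
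Also $f_4f_7\to-c_{67}$ as $\lambda\to\infty$. We can therefore choose $\mu\notin\{0,-c_{67}\}$, then $\lambda$ large, then $t$ small, so that $|U|,|W|$ are large and $c_{01}c_{23}UW<0$.

The solution satisfies $s_0\sim-c_{23}/W$ and $s_3-1\sim c_{01}/U$. These two numbers are small and have the same sign, so the positions do straighten the cycle. The kernel of $q$ has dimension $8-3=5$.

*Property 3.* Let $\Theta$ be a quadratic form vanishing on the edge vectors. We use the same letter for its bilinear form. The points $p_4,p_6,p_7,p_9$ span a plane, with no three collinear. Since $f_4+f_6\neq0$, the edges $46,49,79$ have distinct directions. So $\Theta$ vanishes on this plane. Since $f_6+f_9\ne0$, its directions are spanned by $\delta_1=p_6-p_9$ and $\delta_2=p_4-p_7$.

The edges $16,19$ now show that $\Theta$ vanishes on the plane through $p_1,p_6,p_9$, which contains $p_8$. Similarly, it vanishes on the plane through $p_2,p_4,p_7$, which contains $p_5$.

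Put $\xi=p_1-p_8$, $\eta=p_2-p_5$ and $\tau=p_8-p_5$. Define
$$y_1=\frac{g_6p_6+g_9p_9}{g_6+g_9},\qquad y_2=\frac{h_4p_4+h_7p_7}{h_4+h_7}.$$
For small $t$ these points exist, and neither is the intersection of the lines $p_6p_9$ and $p_4p_7$. Moreover, $p_8-y_1$ and $p_5-y_2$ are non-zero multiples of $\xi$ and $\eta$. Hence $\delta_1,\delta_2,\xi,\eta$ form a basis, and
$$\tau=\tau_1\delta_1+\tau_2\delta_2+\tau_3\xi+\tau_4\eta\quad\text{with all }\tau_i\ne0.$$
The straight cycle gives $\Theta(\tau)=0$. The edges $13$ and $20$ then give $\Theta(\xi,\tau)=\Theta(\eta,\tau)=0$, that is,
$$\tau_2\Theta(\xi,\delta_2)+\tau_4\Theta(\xi,\eta)=0,\qquad\tau_1\Theta(\eta,\delta_1)+\tau_3\Theta(\xi,\eta)=0.$$
Substituting yields $0=\Theta(\tau)=-2\tau_3\tau_4\Theta(\xi,\eta)$. All three remaining entries of $\Theta$ vanish, so $q$ is a certificate. ∎

**Proposition 5.3.** *Suppose $12,34,67,89$ are ties, $0$ and $5$ are free, and*
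$$c_{14}=c_{17}=c_{18}=c_{28}=c_{36}=c_{37}=c_{39}=c_{48}=0.$$
*Then $(\Pi,C)$ is obstructed.*

*Proof.* Suppose not, so that Proposition 5.1 applies. Contract $O=\{0,5\}$ and $A=\{2,4\}$. We take $q=f^2+g^2+h^2$, with supports in $\{7,6,9,A\}$, $\{8,3,6,9\}$ and $\{1,3,6,9,A\}$ respectively.

For $\lambda$ large and then $t$ large, put
$$h_A=\lambda,\quad h_1=c_{12}/\lambda,\quad h_3=c_{34}/\lambda,\quad D=h_3(h_A+h_1+h_3)/t\ne0,$$
$$g_3=t,\quad g_8=-t-D,\quad g_9=c_{89}/g_8,\quad g_6=D-g_9,\quad(h_6,h_9)=-\frac t{h_3}(g_6,g_9).$$
Then, for $\mu$ large, put
$$f_6=\mu,\quad f_7=c_{67}/\mu,\quad f_9=(c_{69}-g_6g_9-h_6h_9)/\mu,\quad f_A=-f_6-f_7-f_9.$$
All three forms have zero sum, (3.2) holds, and the kernel has dimension five.

The seven points other than $p_O$ span a 3-space $\Sigma$. Let $\Theta$ vanish on the edge vectors. The triangle $A,7,9$ shows that $\Theta$ vanishes on the plane through $p_A,p_7,p_9,p_6$. So on $\Sigma$ it is the product of the linear parts of two affine functions $z,z'$, where $z$ is non-zero and vanishes on that plane.

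The relations $g$ and $h$ show that $z$ is non-zero at $p_1,p_3,p_8$. Since $D\ne0$, we also have $z(p_3)\neq z(p_8)$. The edges $91,16,68,83$ now force $z'$ to be constant on these five vertices. The relations $h$ and $f$ extend this to $A$ and $7$. Hence $\Theta$ vanishes on $\Sigma$.

Finally, $(f_6,f_9)$ and $(g_6,g_9)$ are linearly independent for large $\mu$. So $p_A,p_7,p_8,p_3$ are affinely independent. They are the four neighbors of $O$, and these four edges force $\Theta=0$. ∎

**Corollary 5.1.** *Suppose every vertex of $\Pi$ has a non-zero load entry to a non-neighbor. Then on a non-empty open set of lengths all optimal solutions of (3.1) have rank at least four.*

*Proof.* If $(\Pi,C)$ were not obstructed, Proposition 5.1(a),(b) would make the ties a perfect matching, contrary to Proposition 5.2. Now apply Proposition 3.1(c). ∎

### 5.2 Subdivisions of the Prism

We do not know in advance that stretchability passes to contractions, so subdivisions need their own argument.

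Let $G$ be a subdivision of a graph. A *choice* $\sigma$ retains one edge on each subdivided path and contracts the rest. Let $B_i$ be the part containing the branch vertex $i$. The *star* of $i$ consists of $i$ and the interior vertices of its paths. As $\sigma$ varies, the indicator vectors of $B_i$ span all vectors supported on this star.

**Theorem 5.1.** *No subdivision $G$ of $\Pi$ is 3-stretchable.*

*Proof.* Suppose $C$ is 3-good. Each choice $\sigma$ gives a load $c_{ij}=c(B_i,B_j)$ on $\Pi$ that is not obstructed. The letters (a)–(e) again refer to Proposition 5.1. Let $\pi_i$ be the path joining $i-1$ to $i+1$, and let $\sigma_i$ be its retained edge.

*Step 1: dependence on $\sigma$.* The parts
$$P=\{0,2\},\quad T_1=\{8,3,5\},\quad T_2=\{4,6\},\quad T_3=\{7,9\},\quad Q=\{1\}$$
contract $\Pi$ to $K_5-PQ$. Both $08$ and $05$ join $P$ to $T_1$. By Proposition 3.4, $c(w,B_1)=0$ for every $\sigma$ and every interior vertex $w$ of either of these two paths. By symmetry we obtain:

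- $c_{i,i+1}$ depends only on $\sigma_i$ and $\sigma_{i+1}$;
- $c_{i-1,i+2}$ and $c_{i+1,i-2}$ do not depend on $\sigma_i$.

Changing $\sigma_i$ only moves vertices between $B_{i-1}$ and $B_{i+1}$. It therefore preserves $\gamma_i$ and every entry not involving $i\pm1$.

*Step 2: every vertex is tied for some $\sigma$.* Suppose $0$ is always free. Let $X$ be its star, $Z=\{2,5,8\}$, and $Y$ the remaining vertices. The set $Y$ is covered by the stars of the non-neighbors of $0$. By (b) and the spanning property, $C$ vanishes between $X$ and $Y$.

Both graphs in Proposition 3.3 are connected and have a $K_4$ minor. For the second graph, use the parts in Step 1 and vertex transitivity. So there is a stress matrix of nullity at least $2+2+4-3=5$, a contradiction.

*Step 3: blocks.* Let $\Gamma$ consist of the pairs that are ties for some $\sigma$. By Step 1, disjoint pairs of $\Gamma$ can be made ties simultaneously.

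No three consecutive pairs lie in $\Gamma$. Indeed, fix $\sigma_0,\sigma_1$ with $c_{01}\ne0$. Then $c_{12}=0$ for all $\sigma_2$. Since $\gamma_2$ does not depend on $\sigma_2$, neither does $c_{23}$. If $c_{23}$ is ever non-zero, (a) then forces $c_{12}$ to vanish identically.

The components of $\Gamma$, which we call *blocks*, thus have two or three vertices. By Proposition 5.2 they do not all have two. Up to symmetry they are

- (A) $\{0,1,2\},\{3,4,5\},\{6,7\},\{8,9\}$, or
- (B) $\{1,2\},\{3,4,5\},\{6,7\},\{8,9,0\}$.

Since $\gamma_j$ does not depend on $\sigma_j$, a block of size two is always a tie. For the same reason, in a block $\{i-1,i,i+1\}$ the entries $c_{i-1,i}$ and $c_{i,i+1}$ depend only on $\sigma_i$. Their sum is a non-zero constant. So the center $i$ is always tied, and we can *retie* it to either end by changing only $\sigma_i$. The other end then becomes free. Step 1 and (b) now give
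$$c_{i-1,i+2}=c_{i+1,i-2}=0\quad\text{for every center }i\text{ and every }\sigma.\tag{5.1}$$

*Step 4: if $j$ is tied, then $c_{j-2,j+2}=0$.* Otherwise we may assume that $45$ is a tie and $c_{26}\ne0$. By (c), $c_{14}c_{25}\ne0$. If $3$ were free, then $2$ or $4$ would be a center, contradicting (5.1). So $23$ is a tie.

By (b), vertex $1$ is tied, necessarily to $0$. Then (d) gives $c_{04}\neq0$. This is the initial situation shifted by $-2$. Iterating produces a perfect matching of ties, which is impossible.

*Step 5: the remaining entries.* Choose $\sigma$ with ties $12,34,67,89$, so that $0$ and $5$ are free. Step 4 gives $c_{17}=c_{39}=c_{48}=0$.

We claim that $c_{37}=0$. In case (A), retie $1$ to $0$. This leaves $c_{37}$ unchanged and frees $2$. Then (b), Step 4 and (e) give the claim. In case (B), retie $9$ to $0$, which frees $8$, and use the image of (e) under $i\mapsto-i$.

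The symmetry $i\mapsto5-i$ in case (A), or $i\mapsto i+5$ in case (B), gives $c_{28}=0$ as well. The images of (d) under $i\mapsto-i$ and $i\mapsto5-i$ now give $c_{18}=c_{36}=0$.

Lastly, starting from $\sigma$, retie $4$ to $5$. This leaves $c_{14}$ unchanged. Step 4 gives $c_{59}=c_{06}=c_{26}=0$, so (e) shifted by $-2$ gives $c_{15}=0$. The image of (d) under $i\mapsto3-i$ then gives $c_{14}=0$.

The load for $\sigma$ satisfies the hypotheses of Proposition 5.3. It is therefore obstructed, a contradiction. ∎

### 5.3 Adding an Ear to $V_8$

For any non-adjacent vertices $P,Q$ of $V_8$, three disjoint edges on the other six vertices contract $V_8$ to $K_5-PQ$. For the pair $0,2$ use $15,34,67$. For the pair $0,3$ use $12,45,67$.

An *ear* is a new path joining two distinct old vertices.

**Theorem 5.2.** *A graph $G$ obtained by adding an ear to a subdivision of $V_8$ is not 3-stretchable.*

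*Proof.* Suppose the ends of the ear do not lie on a common subdivided path. Since $V_8$ is triangle-free, they can be contracted to non-adjacent branch vertices. Then $G$ has a $K_5$ minor and is not even 3-realizable.

So let both ends lie on the path joining branch vertices $x$ and $y$. Together with the ear, this path is a series connection of one cycle and a set $T$ of single edges. Reordering these pieces, by translating each of them, is an invertible linear change of variables that preserves edge vectors. By Proposition 3.1(a), it preserves stretchability.

We may thus assume that the cycle has terminals $y$ and $v_0$, and that $T$ forms a path $v_0,\dots,v_n=x$ in any order we like. Let $I\neq\emptyset$ be the set of the other cycle vertices. Let $J$ be the set of vertices outside the cycle and this path.

Given a load, express its quadratic form in the following independent variables: the differences along the edges of $T$, and the differences from $y$ of $v_0$ and of the vertices in $I\cup J$. Let $K$ be its matrix, with the variable for $v_0$ indexed by $f_0$. Reordering $T$ does not change $K$. If the edges in order are $f_1,\dots,f_n$, then moving $v_i$ alone is the direction $f_i-f_{i+1}$, where $f_{n+1}=0$.

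Define a digraph as follows. For $b\in T\cup J$, draw an arc

- from $u\in I$ to $b$ if $K(u,b)\neq0$;
- from $f\in T\setminus\{b\}$ to $b$ if $K(f,b)\ne K(f_0,b)$.

*Case 1: no directed path leads from $I$ to $J$.* Order the edges reachable from $I$ first, as $f_1,\dots,f_k$. Then the load has no non-zero entry from $X=I\cup\{v_0,\dots,v_{k-1}\}$ to a vertex outside $X\cup\{y,v_k\}$.

Apply Proposition 3.3 with $Z=\{y,v_k\}$. The first graph contains a cycle. The second is connected and has a $K_4$ minor. So there is a stress matrix of nullity at least $1+2+4-2=5$.

*Case 2: there is such a path.* Take a shortest one, $u\to f_1\to\dots\to f_k\to z$. Order these edges first and contract the rest of $T$, so that $v_k=x$. Contract the cycle to the triangle $y,v_0,u$, and write $v_{-1}=u$.

If $k\geq1$, minimality gives $K(u',b)=0$ for all $u'\in I$ and $b\in\{f_2,\dots,f_k\}\cup J$. So the contraction does not change $K(f_0,b)$ for these $b$. Minimality now gives, for $-1\le i\le k-2$,
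$$c_{v_iv_{i+2}}\ne0,\qquad c_{v_iv_j}=0\ \ (j>i+2),\qquad c_{v_iz'}=0\ \ (z'\in J).$$
For every $k\ge0$ we also have $c_{v_{k-1}z}\ne0$.

The vertex $z$ lies in the star of a branch vertex $Q\notin\{x,y\}$. By the spanning property, we can contract the other subdivided paths so that $c(v_{k-1},B_Q)\ne0$. One of $x,y$ is non-adjacent to $Q$ in $V_8$; call it $P$. Contract the three edges that give $K_5-PQ$.

Apply Proposition 3.5 successively to $v_{-1},\dots,v_{k-2}$. This reduces the graph to $K_5-PQ$ together with the vertex $v_{k-1}$, which is adjacent to the parts containing $x$ and $y$. Proposition 3.4 supplies a certificate, so the load is obstructed. ∎

### 5.4 Putting Everything Together

*Proof of Theorem 1.1.* Sufficiency follows from Proposition 4.1 and Theorem 4.2.

A graph with a cubic minor contains a subdivision of it. Hence Proposition 3.2 and Theorem 5.1 exclude a $\Pi$ minor from every 3-stretchable graph.

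Now let $G$ be 2-connected and 3-stretchable, but not a partial 3-tree. It is 3-realizable, so by Fact 2.1 it contains a subdivision $H$ of $V_8$. If $G\ne H$, then 2-connectivity provides an ear of $H$ in $G$. This contradicts Proposition 3.2 and Theorem 5.2. ∎

*Proof of Corollary 1.2.* Part (a) follows from Theorem 1.1 and Fact 2.1. Part (b) follows likewise, using Proposition 4.1 and the non-planarity of $V_8$. For $d=1,2$, part (c) follows from Fact 2.1(a) and Proposition 4.1.

For $d\ge3$, let $C$ be a $(d+1)$-good load for the cone over a graph $H$. Let $C'$ be the load on $H$ with the same off-diagonal entries. Adding a zero row and column to a stress matrix for $(H,C')$ gives one for the cone, with nullity larger by one. So $C'$ is $d$-good for $H$.

By induction, the $(d-3)$-fold cone over $\Pi$ is not $d$-stretchable. It is $d$-realizable by Fact 2.1(d). ∎

## 6 Conclusion

We have determined the 2-connected graphs for which a fixed objective makes the realization SDP return only three-dimensional solutions on strictly feasible inputs. They are the partial 3-trees and the subdivisions of $V_8$. For every other 2-connected 3-realizable graph, each fixed objective leaves some such input with an optimal solution that still has to be rounded.

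Two questions remain. Our results do not classify graphs that have both a cut vertex and a $V_8$ minor, although each of their blocks must satisfy Theorem 1.1. It would also be interesting to know whether a realization of the prism in $\mathbb R^3$ can be chosen continuously in the strictly feasible lengths, by some method other than a fixed linear objective.
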